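# A Good Characterization for Cycle Covers without Triangles and Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that deciding whether a simple undirected graph has a cycle cover without cycles of length 3 or 4 is in NP ∩ coNP. The same holds when only length 4 is forbidden, for the corresponding maximum cardinality 2-matching problems, and for maximum cycle covers of complete graphs with weights 0 and 1. These problems are therefore not NP-complete unless NP = coNP. The results follow from a min–max theorem. We do not obtain a polynomial time algorithm.

**Keywords:** Computational complexity, cycle cover, square-free 2-matching, maximum traveling salesman.

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. A *2-matching* is a set of edges that meets every vertex at most twice, and a *cycle cover* meets every vertex exactly twice. Let $\mathcal F$ be a family of *forbidden* vertex sets, each of size 3 or 4. A 2-matching is *$\mathcal F$-free* if none of its cycles has its vertex set in $\mathcal F$. We write $\nu(G,\mathcal F)$ for the largest size of an $\mathcal F$-free 2-matching. It equals $n$ exactly when there is an $\mathcal F$-free cycle cover. In the main examples, $\mathcal F$ forbids all squares (cycles of length 4), or all triangles and squares.

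The maximum traveling salesman algorithms of Fisher, Nemhauser and Wolsey [5] and of Hassin and Rubinstein [8] start from a maximum cycle cover and open its cycles. Long cycles are cheap to open, and the work in [8] goes into compensating for the short ones. This raises the question of which short cycles can be excluded from the cover in the first place.

Let $L$ be a finite set of forbidden lengths, each at least 3. For $L=\{3\}$ the existence of a cover can be decided in polynomial time [7], and the weighted problem was recently solved as well [16]. Papadimitriou showed that the case $L=\{3,4,5\}$ is NP-complete (see [3]). Hell, Kirkpatrick, Kratochvíl and Kříž [9] extended this to every $L\not\subseteq\{3,4\}$. The two remaining cases, $L=\{4\}$ and $L=\{3,4\}$, have been open since the 1980s.

Cunningham [4] conjectured that the case $L=\{3,4\}$ is polynomial. Kobayashi, Szabó and Takazawa [12] proved his companion conjecture that its degree vectors form a jump system. Polynomial algorithms that exclude squares are known for bipartite graphs [6], for subcubic graphs [1, 2], and under restrictions on how the forbidden cycles overlap [10, 13]. For general graphs there is a recent approximation scheme [14]. To our knowledge, neither remaining case was known to be in coNP.

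We prove a min–max theorem for $\nu(G,\mathcal F)$, valid for every $G$ and $\mathcal F$ as above, which places both cases in NP ∩ coNP. Thus, assuming NP ≠ coNP, the cover problem for a finite $L$ is NP-complete if and only if $L\not\subseteq\{3,4\}$. The main step concerns an inclusion-minimal family of forbidden sets that rules out every cover. We show that its members can overlap only in a very restricted way, however dense $G$ is.

## 2 The certificate

A *piece* is an edge set that either spans at most four vertices, or has two vertices that together meet all its edges. A 2-matching contained in a piece has at most four edges. A *dissection* of $G$ is a partition $\mathcal P$ of $E$ into pieces.

A 2-matching $M$ is *locally free* if $M\cap P$ is $\mathcal F$-free for every $P\in\mathcal P$. Let $\nu_{\mathcal P}$ be the largest size of such a 2-matching. Clearly $\nu(G,\mathcal F)\le\nu_{\mathcal P}$. We will show that $\nu_{\mathcal P}$ can be computed in polynomial time, and that equality holds for some $\mathcal P$.

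For $0\le p\le n$, form $G_p$ by adding $p$ *connectors* to $G$. A connector is a path on three new vertices whose two ends are joined to all of $V$. A cycle cover of $G_p$ has exactly $2p$ edges between $V$ and the connectors, and so has $n-p$ edges in $E$. Conversely, a 2-matching of $G$ with $n-p$ edges has exactly $p$ path components, counting isolated vertices. Closing each with a connector gives a cycle cover of $G_p$. The new cycles are not forbidden, since they contain new vertices.

The verification procedure is shown in Figure 1.

```
Check
  input  A graph G, a family F, a dissection P, an integer 0 ≤ k ≤ n.
  returns  "accept" if ν_P < k, and "reject" otherwise.
  begin
  H := G_{n-k}.
  Extend P to H by making every new edge a piece.
  if H has a locally free cycle cover
     then return "reject".
     else return "accept".
     end if
  end Check
```

Figure 1: Procedure *Check*

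We write $d_M$ for the degree vector of $M$ and $\chi_v$ for the unit vector of $v$. For integer vectors $x,y$, a *step from $x$ toward $y$* is a vector $s=\pm\chi_v$ with $\|x+s-y\|_1=\|x-y\|_1-1$.

When all triangles and squares are forbidden, the next lemma is the theorem of [12]. We need it for arbitrary subfamilies, and so include a proof.

**Lemma 1** *Let $\mathcal S$ be any family of vertex sets of size 3 or 4. Let $R,B$ be $\mathcal S$-free 2-matchings of a simple graph, and let $s$ be a step from $d_R$ toward $d_B$. Then there is a step $t$ from $d_R+s$ toward $d_B$ such that $d_R+s+t$ is the degree vector of an $\mathcal S$-free 2-matching.*

**Proof:** We use induction on $|R\triangle B|$. Put $x=d_R+s$.

Suppose we find an $\mathcal S$-free 2-matching $R'$ with $d_{R'}=x-\chi_w$ for some vertex $w$. If $x(w)>d_B(w)$, we take $t=-\chi_w$. Otherwise $\chi_w$ is a step from $d_{R'}$ toward $d_B$, and the assertion for $(R',B,\chi_w)$ is the same as that for $(R,B,s)$. Hence it suffices to find such an $R'$ with $|R'\triangle B|<|R\triangle B|$.

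If $s=-\chi_u$, choose $uw\in R\setminus B$ and take $R'=R-uw$.

Let $s=\chi_u$. Then $u$ is the end of a path component $u=u_0,u_1,\dots,u_m$ of $R$, possibly with $m=0$. There is at least one edge $uv\in B\setminus R$. Call it *closing* if $v=u_j$ and $\{u_0,\dots,u_j\}\in\mathcal S$, so that $j\in\{2,3\}$. Call it *bad* if, in addition, $u_{j-1}u_j\in B$.

• *Some $uv\in B\setminus R$ is not closing.* If $d_R(v)<d_B(v)$, then $R+uv$ proves the lemma with $t=\chi_v$. Otherwise there is an edge $vw\in R\setminus B$, and we take $R'=R+uv-vw$.

• *Some $uu_j\in B\setminus R$ is closing but not bad.* Take $R'=R+uu_j-u_{j-1}u_j$. This creates no cycle.

• *Every edge of $B\setminus R$ at $u$ is bad.* Here $d_R(u)=1$ and $d_B(u)=2$. The edges $uu_2$ and $uu_3$ cannot both be bad, since $B$ would then contain $uu_2$, $u_1u_2$ and $u_2u_3$. Thus there is exactly one bad edge $uu_j$, and

$$uu_1\in B. \tag{1}$$

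The cycle $u_0,\dots,u_j$ is not contained in $B$. It follows that $j=3$ and $u_1u_2\notin B$.

Let $R'=R+uu_3-u_2u_3$. It is $\mathcal S$-free, $d_{R'}=x-\chi_{u_2}$, and $|R'\triangle B|=|R\triangle B|$. Either $t=-\chi_{u_2}$ works, or it remains to treat $(R',B,\chi_{u_2})$. The path of $R'$ starting at $u_2$ begins with $u_2u_1\notin B$, so (1) fails for this triple. The triple therefore falls under one of the first two cases, which use the induction hypothesis only for smaller symmetric differences. ∎

A nonempty Boolean relation is an *even $\Delta$-matroid* if it has the following property. Whenever two of its tuples $\alpha,\beta$ differ in coordinate $i$, they differ in another coordinate $j$ such that flipping both $i$ and $j$ in $\alpha$ gives a tuple of the relation. We use this theorem of Kazda, Kolmogorov and Rolínek [11]:

> Satisfiability of a Boolean constraint system can be decided in polynomial time if every variable occurs in exactly two constraints, and every constraint is an even $\Delta$-matroid given by its list of tuples.

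The idea of applying it to restricted matchings, as in the next lemma, is due to Iwamasa, Kobayashi and Takazawa [10].

**Lemma 2** *Procedure Check can be executed in polynomial time.*

**Proof:** We may assume that $H$ has no isolated vertex. For each piece $P$ and each vertex $v$ that it meets, introduce two Boolean variables. Their sum represents the number of edges of $P$ used at $v$.

The constraint of a vertex requires exactly two of its variables to equal 1. This is an even $\Delta$-matroid with polynomially many tuples.

The constraint of a piece $P$ requires its sums to form the degree vector of an $\mathcal F$-free 2-matching contained in $P$. Such a 2-matching has at most four edges, and its degree vector is represented by at most $2^8$ tuples. Hence this constraint can also be listed in polynomial time.

To see that it is an even $\Delta$-matroid, let $\alpha,\beta$ differ in a variable belonging to $v$. If their sums at $v$ are equal, they differ in both variables of $v$, and we flip both. Otherwise the given flip is a step toward the degree vector of $\beta$. Lemma 1, applied to the graph with edge set $P$, supplies a second step. It can be made by flipping a variable that still differs from $\beta$.

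Every variable occurs in one vertex constraint and one piece constraint. Since the pieces are edge disjoint, the system is satisfiable exactly when $H$ has a locally free cycle cover. ∎

We now construct the dissection. For Lemmas 3–6, assume that $G$ has no $\mathcal F$-free cycle cover. Fix an inclusion-minimal $\mathcal S\subseteq\mathcal F$ such that $G$ has no $\mathcal S$-free cycle cover. By minimality, for each $S\in\mathcal S$ there is a cycle cover $N_S$ that has a cycle on $S$ and on no other member of $\mathcal S$. In particular, the induced subgraph $G[S]$ has a spanning cycle.

Fix $W\subseteq V$. Call $y\in\{0,1,2\}^W$ *attainable* if some $\mathcal S$-free 2-matching uses no edge of $G[W]$, has degree $2-y(v)$ at each $v\in W$, and has degree 2 outside $W$. For $S\in\mathcal S$ with $S\subseteq W$, let $y_S$ be the degree vector of the edges of $N_S$ inside $W$. The other edges of $N_S$ show that $y_S$ is attainable. We will repeatedly use two facts.

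**(A)** *If $y,y'$ are attainable, then any step from $y$ toward $y'$ can be followed by a second step toward $y'$ that reaches an attainable vector.*

**(B)** *An attainable vector is not the degree vector of a path in $G[W]$ with at least four vertices. Nor is it the degree vector of a cycle in $G[W]$ whose vertex set is outside $\mathcal S$.*

Fact (A) is Lemma 1 for the graph obtained by deleting the edges of $G[W]$. For (B), add the path or cycle to the 2-matching that attains the vector. This gives a cycle cover. An added path lies on a cycle with at least five vertices, because the cover contains no other edge of $G[W]$. In both cases the cover is $\mathcal S$-free, a contradiction.

Two distinct members of $\mathcal S$ *overlap* if their intersection contains both ends of an edge of $G$.

**Lemma 3** *If a 3-set $T\in\mathcal S$ overlaps another member $S$, then $T$ is contained in a 4-set of $\mathcal S$.*

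**Proof:** We may assume $T\not\subseteq S$. Write $T=\{a,b,z\}$ with $S\cap T=\{a,b\}$, and let $W=S\cup T$. All steps below are toward $y_S$, which is 2 on $S$ and 0 at $z$.

Suppose $S=\{a,b,c\}$. Starting from $y_T$, increase the coordinate $c$. The second step cannot decrease $z$, as this gives the vector of the path $c,a,b,z$. It therefore increases $c$ again, giving the vector of the cycle $a,c,b,z$. By (B), $T\cup\{c\}\in\mathcal S$.

Suppose $S=\{a,b,c,d\}$. Since $G[S]$ has a spanning cycle, we can choose the names so that $ac,bd\in E$. The vector $y_T$ is 0 at $c$ and $d$. Otherwise $cd\in N_T$, and $y_T$ would be the vector of the path $c,a,z,b,d$.

Starting from $y_T$, increase $c$. The second step cannot increase $d$, because of the same path. It cannot decrease $z$, because of the path $c,a,b,z$. Thus the vector $y$ that is 2 on $T\cup\{c\}$ and 0 at $d$ is attainable. If $bc\in E$, then (B) gives $T\cup\{c\}\in\mathcal S$.

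If $bc\notin E$, the spanning cycle of $G[S]$ is $a,c,d,b$. Starting from $y$, increase $d$. The second step gives the vector of either the cycle $a,c,d,b,z$ or the path $d,c,a,b,z$. Both contradict (B). ∎

Call $\{a,b\}$ a *pair of poles* of a 4-set $S\supseteq\{a,b\}$ if the other two vertices of $S$ are nonadjacent. Every edge of $G[S]$ then meets $\{a,b\}$.

**Lemma 4** *Let $S,T\in\mathcal S$ be 4-sets with $|S\cap T|=3$. They have a common pair of poles, and $G-(S\cup T)$ has an $\mathcal S$-free cycle cover.*

**Proof:** Let $W=S\cup T$, $S\setminus T=\{c\}$ and $T\setminus S=\{z\}$. Let $c,a,m,b$ be a spanning cycle of $G[S]$. The vertex $z$ has at least two neighbors in $\{a,m,b\}$, so we may assume $bz\in E$.

Step from $y_S$ toward $y_T$ by increasing $z$. Decreasing $c$ next would give the vector of the path $c,a,m,b,z$. Hence the vector that is 2 on all of $W$ is attainable. This proves the second assertion.

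By (B), $G[W]$ has no spanning cycle. Thus $z$ is not adjacent to two consecutive vertices of the cycle $c,a,m,b$. It follows that $az,bz\in E$ and $mz\notin E$. The same argument for $c$ and the cycle $z,a,m,b$ gives $cm\notin E$. So $\{a,b\}$ is a pair of poles of both sets. ∎

**Lemma 5** *Let $S,T\in\mathcal S$ be 4-sets with $S\cap T=\{a,b\}$ and $ab\in E$. Then $\{a,b\}$ is a pair of poles of both.*

**Proof:** Write $S=\{a,b,c,d\}$, $T=\{a,b,p,q\}$ and $W=S\cup T$. By symmetry it suffices to derive a contradiction from $cd\in E$.

If $cd\in E$, then $G[S]$ has a spanning cycle through $ab$. Indeed, if $a,b$ are opposite on some spanning cycle, then $G[S]$ is complete. We can therefore choose the names so that

$$ab,\ bc,\ cd,\ da,\ bp,\ aq\in E .$$

All vectors below equal 2 at $a$ and $b$, and we list only their coordinates at $(c,d,p,q)$. By (B), the following are not attainable.

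| vector | path |
|---|---|
| $(2,2,1,1)$ | $q,a,d,c,b,p$ |
| $(1,2,1,0)$ | $c,d,a,b,p$ |
| $(2,1,0,1)$ | $d,c,b,a,q$ |

The first row shows that $pq\notin N_S$, so $y_S=(2,2,0,0)$. The vector $y_T$ is $(0,0,2,2)$ or $(1,1,2,2)$. Apply (A) from $y_S$ toward $y_T$, once by increasing $p$ and once by increasing $q$. In view of the table, we obtain attainable vectors

$$y\in\{(2,2,2,0),\ (2,1,1,0)\},\qquad y'\in\{(2,2,0,2),\ (1,2,0,1)\}.$$

If $ap\in E$, then $y$ is the vector of the cycle $a,d,c,b,p$ or of the path $d,c,b,a,p$, contrary to (B). Thus $ap\notin E$. Since $p$ has two neighbors in $T$, we have $pq\in E$.

Now step from $y$ toward $y'$ by increasing $q$. Apart from vectors in the first table, each case has just one possible outcome.

| $y$ | $y'$ | outcome | degree vector of |
|---|---|---|---|
| $(2,2,2,0)$ | $(2,2,0,2)$ | $(2,2,2,2)$ | the cycle $a,d,c,b,p,q$ |
| $(2,2,2,0)$ | $(1,2,0,1)$ | $(1,2,2,1)$ | the path $c,d,a,b,p,q$ |
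| $(2,1,1,0)$ | $(2,2,0,2)$ | $(2,1,1,2)$ | the path $d,c,b,a,q,p$ |
| $(2,1,1,0)$ | $(1,2,0,1)$ | $(1,1,1,1)$ | see below |

The first three rows contradict (B). A 2-matching that attains $(1,1,1,1)$ consists of cycles, the isolated vertices $a,b$, and two paths whose ends are $c,d,p,q$. If these paths join $c$ to $d$ and $p$ to $q$, add the edges $cb,bp,da,aq$. Otherwise add $cb,ba,ad,pq$. In either case the two paths become part of a single cycle through all six vertices of $W$. The resulting cover is $\mathcal S$-free, a contradiction. ∎

**Lemma 6** *If a 4-set $S\in\mathcal S$ overlaps 4-sets $T,T'\in\mathcal S$, then the pairs of poles given by Lemmas 4 and 5 for $S,T$ and for $S,T'$ coincide.*

**Proof:** Suppose they differ. Then $G[S]$ is a chordless cycle $a,c,b,d$, with poles $\{a,b\}$ for $T$ and $\{c,d\}$ for $T'$. Neither pair is an edge, so both come from Lemma 4.

Let $T\setminus S=\{z\}$ and $T'\setminus S=\{z'\}$. Then $z$ is adjacent to $a,b$, and $z'$ is adjacent to $c,d$. Also $z\ne z'$, since $z$ is nonadjacent to one of $c,d$.

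Let $W=S\cup\{z,z'\}$. By the second assertion of Lemma 4, the two vectors that are 2 on $S$ and equal $(2,0)$ or $(0,2)$ on $(z,z')$ are attainable. By (A), so is one of the vectors that are 2 on $S$ and equal $(1,1)$ or $(2,2)$ on $(z,z')$. These belong to the path $z,a,c,b,d,z'$ and the cycle $z,a,c,z',d,b$. Both contradict (B). ∎

**Theorem 7** *For every simple undirected graph $G$ and every family $\mathcal F$ of vertex sets of size 3 or 4,*

$$\nu(G,\mathcal F)=\min\{\nu_{\mathcal P}:\ \mathcal P\text{ is a dissection of }G\}.$$

*For a given dissection, $\nu_{\mathcal P}$ can be computed in polynomial time.*

**Proof:** The second assertion follows by running *Check* for each $k$.

For the first, we claim that if $G$ has no $\mathcal F$-free cycle cover, then some dissection admits no locally free cycle cover. Take $\mathcal S$ as above. Form a graph on its inclusion-maximal members by joining those that overlap. To each component $\mathcal K$ of this graph assign the edge set

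$$P_{\mathcal K}=\bigcup_{S\in\mathcal K}E(G[S]).$$

These sets are disjoint, by the definition of overlap. If $\mathcal K$ has one member, then $P_{\mathcal K}$ spans at most four vertices. Otherwise Lemma 3 shows that all its members are 4-sets. By Lemmas 4–6 and connectivity, they have a common pair of poles, which meets every edge of $P_{\mathcal K}$. Thus each $P_{\mathcal K}$ is a piece. Make each remaining edge a piece by itself.

Every cycle cover has a cycle on some member of $\mathcal S$. That member is contained in a maximal one, so the cycle lies in one piece. This proves the claim.

Now let $\nu=\nu(G,\mathcal F)$. If $\nu=n$, every dissection attains the minimum. Otherwise $G_{n-\nu-1}$ has no $\mathcal F$-free cycle cover. Apply the claim to this graph, and let $\mathcal P$ be the restriction of the resulting dissection to $E$. A locally free 2-matching of $G$ with $\nu+1$ edges would extend to a locally free cycle cover of $G_{n-\nu-1}$. Hence $\nu_{\mathcal P}\le\nu$. ∎

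**Corollary 8** *The following problems are in NP ∩ coNP.*

*(i) Given a simple undirected graph $G$, a family $\mathcal F$ of vertex sets of size 3 or 4, and an integer $k$, decide whether $\nu(G,\mathcal F)\ge k$.*

*(ii) For $L\subseteq\{3,4\}$, given a complete undirected graph with weights 0 and 1 and an integer $k$, decide whether some cycle cover of weight at least $k$ has no cycle length in $L$.*

**Proof:** In (i) we may assume $0\le k\le n$. A positive answer is certified by a 2-matching. A negative answer is certified by a dissection that *Check* accepts, and Theorem 7 shows that one exists.

For (ii), let $w$ denote the weights and let $G$ consist of the edges of weight 1. Two cycles that each contain an edge of weight 0 can be merged, without loss of weight, into a cycle of length at least 6. So it suffices to consider covers in which at most one cycle $Z$ has such edges.

If $Z$ is absent or has at most four vertices, we enumerate its permitted choices and ask for a permitted cover of the rest of $G$.

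Otherwise we enumerate a subpath $Q=v_1,\dots,v_5$ of $Z$ with $w(v_1v_2)=0$, and the number $p$ of edges of weight 0 in $Z$ outside $Q$. The cover has weight $w(Q)+n-4-p$, and we keep the choices for which this is at least $k$. Let $G'=G-\{v_2,v_3,v_4\}$, and add to $G'_p$ a vertex adjacent only to $v_1$ and $v_5$. We ask for a cycle cover of this graph, forbidding the subsets of $V(G')$ whose size is in $L$. A cover of the kind sought yields one.

Conversely, given such a cover, remove the connectors and restore $Q$. This leaves cycles of permitted lengths and $p$ paths, of total weight $w(Q)+n-4-p$. If $Q$ lies on a cycle, insert the paths, if any, between $v_1$ and $v_2$. If $Q$ lies on a path, join all the paths into one cycle. The cycle obtained has at least five vertices, and no weight is lost.

Thus (ii) is a disjunction of polynomially many instances of (i). ∎

## 3 Concluding remarks

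Pieces of unbounded size are necessary in Theorem 7. Take $K_{2,t}$, $t\ge3$, with sides $\{a,b\}$ and $X$. Join each $x\in X$ to two consecutive vertices of its own new 5-cycle. A cycle cover uses both or neither of these two edges, so it contains a square through $a$, $b$ and two vertices of $X$. Each such square is the only short cycle of some cover. A dissection that rules out square-free covers must therefore put each of these squares inside a piece. Hence all $2t$ edges of $K_{2,t}$ lie in the same piece.

Unless NP = coNP, Corollary 8 extends neither to forbidden cycles of length 5, by [3, 9], nor to arbitrary weights, since the weighted problem for $L=\{3,4\}$ is NP-hard [15]. In particular, it does not improve the approximation ratio for the maximum traveling salesman problem.

Finally, the result stops short of Cunningham's conjecture. The exchanges in Lemmas 1 and 3–6 can be performed efficiently once the covers $N_S$ are given, but we do not know how to find the minimal family $\mathcal S$. By Theorem 7, it would suffice to find an optimal dissection in polynomial time.
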